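# Short Proofs for Representation Learning with Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of kernel contrastive learning of Esser, Fleissner and Ghoshdastidar rests on two results: a representer theorem under orthonormality constraints, and a generalisation error bound. We give short, self-contained proofs of both. The representer theorem follows from one identity, which shows that the part of the embedding orthogonal to the data is a slack variable. For the error bound, we write each contrastive loss exactly as an inner product, so that uniform convergence reduces to estimating a single mean. This removes Rademacher complexity, symmetrisation, vector contraction and McDiarmid's inequality from the proof. The resulting bound is two-sided, has explicit constants, and saves a factor $\sqrt h$ in the complexity term, where $h$ is the embedding dimension.

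## 1 Introduction

Representation learning seeks a map from data to a low-dimensional space in which later tasks become easier. In a kernel model, each coordinate of this map belongs to a reproducing kernel Hilbert space (RKHS). Since that space may be infinite-dimensional, one must ask whether the model can be computed from the sample, and whether it generalises. Esser et al. (2024), whom we abbreviate as EFG, answer both questions.

**Representer theorem under orthonormality constraints.** Theorem 2 of EFG characterises the losses whose orthonormal minimisers all lie in the span of the data. Its proof treats the two implications separately, projecting minimisers in one direction and completing them to orthonormal systems in the other.

**Generalisation of contrastive learning.** Theorem 6 of EFG bounds the gap between population and training loss for two contrastive objectives. Its proof combines a Rademacher generalisation theorem, a vector contraction inequality, a Jacobian estimate and a computation of a vector Rademacher complexity.

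*Our aim is to prove both results directly from the geometry of Hilbert space.*

**Contributions.**

1. *Representer theorem.* We show that the two optimisation problems in the theorem are one problem, written with and without a slack variable. Both implications follow at once.
2. *Linear form of the losses.* We express both contrastive losses, including the quartic term of the spectral loss, as the inner product of a parameter vector and a data vector.
3. *Error bounds.* We deduce a sharper form of the contrastive bound from a short induction. Its only probabilistic inputs are Markov's inequality and Hoeffding's lemma for a single real variable.

No result of EFG is used. Their statements need a few conventions in order to be true, which we record in Remarks 1 and 2 and justify by counterexamples.

**Related Work.** Splitting a function along the span of the data is the classical route to representer theorems (Schölkopf et al. 2001). The completion step is already asserted by EFG, and the square-root formula we use for it is the standard dilation of a contraction (Halmos 1950).

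Contrastive generalisation bounds are usually proved through Rademacher complexity (Arora et al. 2019; HaoChen et al. 2021; Lei et al. 2023), often with the contraction inequality of Maurer (2016). Closest to our approach are the works that pass from an embedding $W$ to the operator $WW^*$. Shawe-Taylor et al. (2005) do so for Kernel PCA, and Maurer (2008) obtains dimension-free bounds for similarity learning in this way. Cabannes et al. (2023) use convexity in this operator for a loss equivalent to the spectral one. We apply the same lifting twice, which makes the spectral loss linear.

Supermartingale proofs of vector concentration are due to Pinelis (1994) and, with empirical variances, Martinez-Taboada and Ramdas (2024). Lemma 2 is a less sharp inequality of this type with a much shorter proof. Its potential, the exponential of a squared norm with a decreasing weight, is familiar from online learning (McMahan and Orabona 2014).

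**Notation.** The kernel $k$ has RKHS $\mathcal H$ and feature map $\phi$. The span of the features of the data is $\mathcal H_X$, and $P$ is the orthogonal projection onto it. We identify $W=(w_1,\dots,w_h)\in\mathcal H^h$ with an operator $\mathbb R^h\to\mathcal H$. Thus $W^*W$ is the Gram matrix of the $w_t$, $\|W\|^2=\sum_t\|w_t\|^2$, and the embedding is $f_W(x)=W^*\phi(x)$. Tensor products are Hilbert tensor products, so $\langle a\otimes b,c\otimes d\rangle=\langle a,c\rangle\langle b,d\rangle$. In probabilistic statements, $\mathcal H$ is separable and $\phi$ is measurable, as usual. Theorem numbers of EFG refer to the arXiv version.

## 2 Representer Theorems

Under a norm penalty, discarding the component of $W$ orthogonal to the data can only help. Under an orthonormality constraint, that component may be needed to keep $W$ feasible. The following theorem says exactly when no minimiser uses it.

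**Theorem 1 (Representer theorem under orthonormality constraints; EFG, Theorem 2).** *Let $\mathcal L:\mathcal H^h\to\mathbb R$ satisfy $\mathcal L(W)=\mathcal L(PW)$ for all $W$, and suppose $\dim\mathcal H_X^\perp\ge h$. Consider the problems*

$$\min_{W\in\mathcal H^h}\ \mathcal L(W)\quad\text{s.t.}\quad W^*W=I_h,\tag{1}$$

$$\min_{A\in\mathcal H_X^h}\ \mathcal L(A)\quad\text{s.t.}\quad A^*A\preceq I_h.\tag{2}$$

*All minimisers of (1) lie in $\mathcal H_X^h$ if and only if all minimisers of (2) satisfy $A^*A=I_h$.*

Neither continuity of $\mathcal L$ nor existence of minimisers is assumed. The proof is in Appendix A.

**Remark 1 (The hypothesis on the loss).** EFG say that $\mathcal L$ "vanishes on $\mathcal H_X^\perp$". Their proof uses this to mean $\mathcal L(W)=\mathcal L(PW)$, the condition spelled out in their Theorem 1. If one only asks that $\mathcal L$ be zero on $(\mathcal H_X^\perp)^h$, the statement is false (Example 1 in Appendix C).

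## 3 Representation Learning with Kernels

Contrastive models are trained on triplets $z=(x,x^+,x^-)$, consisting of an anchor, a positive and a negative sample.

**Definition 1 (Simple and Spectral Contrastive Loss).** For an embedding $f$, set

$$\ell^{\rm Si}(f,z)=f(x)^T\big(f(x^-)-f(x^+)\big),$$

$$\ell^{\rm Sp}(f,z)=-2f(x)^Tf(x^+)+\big(f(x)^Tf(x^-)\big)^2.$$

Fix $\omega,\kappa>0$. We consider the class $\mathcal F=\{f_W:\|W\|\le\omega\}$, and triplets whose three points $y$ satisfy $k(y,y)\le\kappa$. Put

$$\rho=\omega^2\kappa,\qquad B^{\rm Si}=2\rho,\qquad B^{\rm Sp}=2\rho+\rho^2.$$

We drop the superscript in statements that apply to each loss. The losses have degrees two and four in $W$, but both are linear in a suitable parameter.

**Lemma 1 (Linear Form of the Losses).** *There are maps $W\mapsto\theta(W)$ and $z\mapsto\xi(z)$ into a Hilbert space such that, for all $W$ and $z$ as above,*

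$$\ell(f_W,z)=B\,\langle\theta(W),\xi(z)\rangle,\qquad\|\theta(W)\|\le1,\qquad\|\xi(z)\|^2\le\frac{k(x,x)}{\kappa}\le1.$$

## 4 Generalisation Error Bounds

Let $z_1,\dots,z_n$ be i.i.d. triplets that satisfy the kernel bound almost surely. The three points within a triplet may be dependent. Write

$$\mathcal L(f)=\mathbb E\,\ell(f,z_1),\qquad\widehat{\mathcal L}(f)=\frac1n\sum_{i=1}^n\ell(f,z_i).$$

Let $K_X,K_{X^+},K_{X^-}$ be the kernel matrices of the anchors, positives and negatives. Throughout, $\delta\in(0,1)$.

### 4.1 Error Bound for the Contrastive Losses

By Lemma 1, the sample affects $\widehat{\mathcal L}$ only through the average of the vectors $\xi(z_i)$. It is therefore enough to control one sum.

**Lemma 2 (Concentration of a Mean).** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in the unit ball of a separable Hilbert space, with mean $\mu$. With probability at least $1-\delta$,*

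$$\Big\|\sum_{i=1}^n(\xi_i-\mu)\Big\|^2\le2\sum_{i=1}^n\|\xi_i\|^2+8n\log\frac1\delta.$$

**Theorem 2 (Error Bound for Kernel Contrastive Loss).** *For each of the two losses, with probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\big|\mathcal L(f)-\widehat{\mathcal L}(f)\big|\le B\sqrt{\frac{2\operatorname{Tr}K_X}{\kappa n^2}+\frac{8\log(1/\delta)}{n}}.\tag{3}$$

### 4.2 Recovering the Original Bounds

Set

$$\alpha=\sqrt{h\operatorname{Tr}K_X}+\sqrt{h\operatorname{Tr}K_{X^-}}+\sqrt{h\operatorname{Tr}K_{X^+}},\qquad\eta=\sqrt{\frac{\log(1/\delta)}n}.$$

Theorem 6 of EFG bounds $\mathcal L(f)-\widehat{\mathcal L}(f)$, for the simple and the spectral loss respectively, by

$$O\Big(\frac{\omega^2\sqrt\kappa\,\alpha}{n}+\omega^2\kappa\,\eta\Big),\tag{4}$$

$$O\Big(\lambda\omega^2+\frac{\omega^3\kappa^{3/2}\alpha}{n}+\omega^4\kappa^2\eta\Big).\tag{5}$$

Here $\lambda$ is the weight of a penalty $\lambda\|W\|^2$ in their spectral objective. The penalty cancels when it is included in both $\mathcal L$ and $\widehat{\mathcal L}$, and costs at most $\lambda\omega^2$ when it is included in only one. We therefore omit it.

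**Corollary 1.** *On the event (3) for the respective loss, all $f\in\mathcal F$ satisfy the following.*

1. **Simple Contrastive Loss.**
$$|\mathcal L^{\rm Si}(f)-\widehat{\mathcal L}^{\rm Si}(f)|\le6\Big(\frac{\omega^2\sqrt\kappa\,\alpha}{n\sqrt h}+\omega^2\kappa\,\eta\Big).$$
2. **Spectral Contrastive Loss.**
$$|\mathcal L^{\rm Sp}(f)-\widehat{\mathcal L}^{\rm Sp}(f)|\le3\Big(1+\frac2\rho\Big)\Big(\frac{\omega^4\kappa^{3/2}\alpha}{n\sqrt h}+\omega^4\kappa^2\eta\Big).$$
3. **No complexity term.** *If $\delta\le1/2$, the first gap is at most $7\omega^2\kappa\,\eta$. If also $\rho\ge1$, the second is at most $10\,\omega^4\kappa^2\eta$.*

Part 1 gives (4) with an absolute constant. Part 2 gives (5) for all parameter values, with a constant depending on $\omega$ and $\kappa$. Part 3 gives (5) with an absolute constant when $\rho\ge1$ and $\delta\le1/2$, even with its first two terms deleted.

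**Remark 2 (Conventions in the error bound).** Two points of interpretation are forced.

- EFG define $\kappa$ as a maximum over the sample, but their proof uses it to bound the loss on the whole population. We take it to be an almost sure bound. The two definitions agree for kernels with constant diagonal, such as the Gaussian and Laplacian kernels. With the sample maximum, (4) and (5) are false in general (Example 2).
- If the constant in (5) is to be absolute, neither restriction in Part 3 can simply be dropped (Example 3). The original proof has the same limits. It bounds the loss by $O(\rho^2)$, which needs $\rho$ bounded below. Its complexity term is $(\omega\sqrt\kappa)^3\cdot\omega\alpha/n$, which has the power $\omega^4$ of Part 2 rather than the printed $\omega^3$.

## 5 Discussions and Outlook

**What has been simplified.** For the representer theorem the gain is modest, since the original argument is short and uses the same geometry. The slack variable replaces its two contrapositive arguments by one reformulation. It also supplies two steps left implicit there: the construction of the completion, and the equality of the two optimal values. For the error bound the gain is larger. No Rademacher average or Lipschitz constant appears, both losses are treated together, and the supremum over $\mathcal F$ is removed by one application of Cauchy–Schwarz.

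**Limits of the method.** Lemma 1 relies on the losses being polynomials in the similarities $f(x)^Tf(x^\pm)$. Contraction inequalities remain the natural tool for general Lipschitz losses. We make no claim about the separate Kernel Autoencoder bound of EFG, where a feature map is applied after the learned encoder.

## References

- Arora, S.; Khandeparkar, H.; Khodak, M.; Plevrakis, O.; and Saunshi, N. 2019. A theoretical analysis of contrastive unsupervised representation learning. *ICML*.
- Cabannes, V.; Kiani, B. T.; Balestriero, R.; LeCun, Y.; and Bietti, A. 2023. The SSL interplay: Augmentations, inductive bias, and generalization. *ICML*. arXiv:2302.02774.
- Esser, P.; Fleissner, M.; and Ghoshdastidar, D. 2024. Non-parametric representation learning with kernels. *AAAI*. arXiv:2309.02028.
- Halmos, P. R. 1950. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae* 2.
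- HaoChen, J. Z.; Wei, C.; Gaidon, A.; and Ma, T. 2021. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*. arXiv:2106.04156.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58: 13–30.
- Lei, Y.; Yang, T.; Ying, Y.; and Zhou, D.-X. 2023. Generalization analysis for contrastive representation learning. *ICML*. arXiv:2302.12383.
- Martinez-Taboada, D.; and Ramdas, A. 2024. Empirical Bernstein in smooth Banach spaces. arXiv:2409.06060.
- Maurer, A. 2008. Learning similarity with operator-valued large-margin classifiers. *JMLR* 9: 1049–1082.
- Maurer, A. 2016. A vector-contraction inequality for Rademacher complexities. *ALT*.
- McMahan, H. B.; and Orabona, F. 2014. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*.
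- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22: 1679–1706.
- Schölkopf, B.; Herbrich, R.; and Smola, A. J. 2001. A generalized representer theorem. *COLT*.
- Shawe-Taylor, J.; Williams, C. K. I.; Cristianini, N.; and Kandola, J. 2005. On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Transactions on Information Theory* 51: 2510–2522.

# Appendix

Appendix A proves the representer theorem and Appendix B proves the error bounds. Appendix C contains the counterexamples for Remarks 1 and 2, which the proofs do not use.

## A Representer Theorem

Recall the claim of Theorem 1: all minimisers of (1) lie in $\mathcal H_X^h$ exactly when all minimisers of (2) satisfy the constraint with equality.

*Proof.* Write $W=A+V$ with $A=PW\in\mathcal H_X^h$ and $V\in(\mathcal H_X^\perp)^h$. Since $A^*V=0$, problem (1) reads

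$$\min_{A,V}\ \mathcal L(A)\quad\text{s.t.}\quad V^*V=I_h-A^*A.\tag{6}$$

For a given $A$, the constraint has a solution $V$ if and only if $A^*A\preceq I_h$. Necessity holds because $V^*V\succeq0$. For sufficiency take $V=J(I_h-A^*A)^{1/2}$, where $J$ consists of $h$ orthonormal vectors of $\mathcal H_X^\perp$.

The objective does not involve $V$, so the minimisers of (2) are precisely the $A$-components of the minimisers of (6). By the constraint in (6), such a minimiser has $V=0$ if and only if $A^*A=I_h$. ∎

## B Generalisation Error Bounds

### B.1 Proof of Lemma 1

We must write $\ell=B\langle\theta,\xi\rangle$ with $\|\theta\|\le1$ and $\|\xi\|^2\le q$, where $q=k(x,x)/\kappa\le1$.

*Proof.* In $\mathcal H\otimes\mathcal H$, define

$$M=\frac1{\omega^2}\sum_{t=1}^hw_t\otimes w_t,\qquad u^\pm=\frac1\kappa\,\phi(x)\otimes\phi(x^\pm).$$

Then $\|M\|\le1$ by the triangle inequality, $\|u^\pm\|^2\le q$, and

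$$f_W(x)^Tf_W(x^\pm)=\rho\,\langle M,u^\pm\rangle.$$

For the simple loss, take $\theta=M$ and $\xi=(u^--u^+)/2$.

For the spectral loss, note that $\langle M,u^-\rangle^2=\langle M\otimes M,u^-\otimes u^-\rangle$. Let $a=2\rho/B^{\rm Sp}$ and $b=\rho^2/B^{\rm Sp}$, so that $a+b=1$. In $\mathcal H^{\otimes2}\oplus\mathcal H^{\otimes4}$, take

$$\theta=\big(\sqrt a\,M,\ \sqrt b\,M\otimes M\big),\qquad\xi=\big(-\sqrt a\,u^+,\ \sqrt b\,u^-\otimes u^-\big).$$

Then $B^{\rm Sp}\langle\theta,\xi\rangle=\ell^{\rm Sp}$, while $\|\theta\|^2\le a+b=1$ and $\|\xi\|^2\le aq+bq^2\le q$. ∎

### B.2 Proof of Lemma 2

We use Hoeffding's lemma (Hoeffding 1963): if a real random variable $Y$ takes values in an interval of length $c$, then $\mathbb Ee^Y\le\exp(\mathbb EY+c^2/8)$.

*Proof.* Fix a vector $s$ and a number $0<t\le1/4$. The variable

$$Y=t\big(\|s+\xi_j-\mu\|^2-\|\xi_j\|^2\big)=t\|s-\mu\|^2+2t\langle s-\mu,\xi_j\rangle$$

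has mean $t(\|s\|^2-\|\mu\|^2)$ and lies in an interval of length $4t\|s-\mu\|$. Hence

$$\log\mathbb Ee^Y\le t\|s\|^2-t\|\mu\|^2+2t^2\|s-\mu\|^2\le(t+4t^2)\|s\|^2,\tag{7}$$

where the last step uses $\|s-\mu\|^2\le2\|s\|^2+2\|\mu\|^2$ and $4t^2\le t$.

For $0\le j\le n$, define

$$t_j=\frac1{4(n+j)},\qquad S_j=\sum_{i=1}^j(\xi_i-\mu),\qquad Z_j=\exp\Big(t_j\|S_j\|^2-\sum_{i=1}^jt_i\|\xi_i\|^2\Big).$$

The weights satisfy $t_{j-1}=t_j+4t_jt_{j-1}\ge t_j+4t_j^2$. Conditioning on $\xi_1,\dots,\xi_{j-1}$ and applying (7) with $s=S_{j-1}$ and $t=t_j$ therefore gives $\mathbb EZ_j\le\mathbb EZ_{j-1}$. Thus $\mathbb EZ_n\le Z_0=1$.

By Markov's inequality, $Z_n\le1/\delta$ with probability at least $1-\delta$. Since $t_n=1/(8n)$ and $t_i\le1/(4n)$, on this event

$$\frac{\|S_n\|^2}{8n}\le\frac1{4n}\sum_{i=1}^n\|\xi_i\|^2+\log\frac1\delta.$$

Multiplying by $8n$ proves the lemma. ∎

### B.3 Proof of Theorem 2 and Corollary 1

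*Proof of Theorem 2.* Let $\xi_i=\xi(z_i)$ and $\mu=\mathbb E\xi_1$. By Lemma 1 and Cauchy–Schwarz, every $f_W\in\mathcal F$ satisfies

$$\big|\widehat{\mathcal L}(f_W)-\mathcal L(f_W)\big|=\frac Bn\,\Big|\Big\langle\theta(W),\sum_{i=1}^n(\xi_i-\mu)\Big\rangle\Big|\le\frac Bn\,\Big\|\sum_{i=1}^n(\xi_i-\mu)\Big\|.$$

The right side does not depend on $W$. Apply Lemma 2 and use $\sum_i\|\xi_i\|^2\le\operatorname{Tr}K_X/\kappa$. ∎

*Proof of Corollary 1.* Since $\operatorname{Tr}K_X\le\alpha^2/h$, the square root in (3) is at most

$$3\Big(\frac{\alpha}{n\sqrt{h\kappa}}+\eta\Big).$$

Multiplying by $B^{\rm Si}=2\rho$ or by $B^{\rm Sp}=(1+2/\rho)\rho^2$ gives Parts 1 and 2.

If $\delta\le1/2$, then $2\le3\log(1/\delta)$. Together with $\operatorname{Tr}K_X\le n\kappa$, this bounds the square root by $\sqrt{11}\,\eta$. Part 3 follows because $2\sqrt{11}<7$, $3\sqrt{11}<10$, and $B^{\rm Sp}\le3\rho^2$ for $\rho\ge1$. ∎

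## C Counterexamples to the Literal Readings

**Example 1 (A loss that is merely zero on $\mathcal H_X^\perp$).** Take $\mathcal H=\mathbb R^2$, $\mathcal H_X=\mathbb Re_1$, $h=1$ and $\mathcal L(a,b)=-a^2-ab$, so that $\mathcal L(0,b)=0$. The minimisers of (2) are the unit vectors $\pm e_1$, with value $-1$. But $\mathcal L(4/5,3/5)=-28/25<-1$. So the minimisers of (1), which exist by compactness, lie outside $\mathcal H_X$.

**Example 2 ($\kappa$ as a sample maximum).** Take the linear kernel on $\mathbb R$, with $h=1$, $\delta=1/2$ and $p=1/(8n)$. Let $x=\pm1$ with probability $p/2$ each, and $x=0$ otherwise. Let $x^+=-x$, and let $x^-$ be an independent copy of $x$.

With probability at least $1-2np=3/4$, all sample points are zero. The empirical losses, $\alpha$ and the sample maximum then vanish, so (4) and (5) become $0$ and $O(\lambda\omega^2)$. However, $f(x)=\omega x$ has

$$\mathcal L^{\rm Si}(f)=\omega^2p,\qquad\mathcal L^{\rm Sp}(f)=2\omega^2p+\omega^4p^2.$$

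This contradicts (4) for every $\omega$, and (5) for large $\omega$.

**Example 3 (An absolute constant in (5)).** Take the linear kernel on $\mathbb R^2$, with $n=h=1$ and $\rho\le1$. Let $x=x^+$ be uniform on $\{\sqrt\kappa e_1,\sqrt\kappa e_2\}$, and let $x^-$ be an independent copy. Given the sampled anchor $x_1$, choose $w=\omega x_1/\sqrt\kappa$. Then

$$\mathcal L^{\rm Sp}(f_w)=-\rho+\rho^2/4,\qquad\widehat{\mathcal L}^{\rm Sp}(f_w)\le-2\rho+\rho^2,$$

so the gap is at least $\rho/4$ for every sample. The expression inside (5) equals

$$\lambda\omega^2+3\rho^{3/2}\sqrt\kappa+\rho^2\sqrt{\log(1/\delta)}.$$

Choose $\lambda>0$ with $\lambda\omega^2=o(\rho)$. The expression is then $o(\rho)$ in each of two limits:

- $\kappa=1$, $\delta=1/2$ and $\rho\to0$;
- $\rho=1$, $\kappa\to0$ and $\delta\to1$.

Hence (5) cannot hold with an absolute constant if either restriction in Part 3 of Corollary 1 is removed.
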